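# Delusional bias makes the convergence of linear Q-learning undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Delusional bias arises when a Q-update combines action choices that no expressible greedy policy makes together. It is known to cause divergence and a paradoxical dependence on the training discount. We show that it can also carry out arbitrary computations. Fix an exploration rate $\varepsilon$ and any union $U$ of rational open intervals that a program can list. We construct one finite two-action MDP with linear features on which, for every discount $\gamma\in[1-\varepsilon/5,1]$, online $\varepsilon$-greedy Q-learning diverges if $\gamma\in U$ and converges to the optimal Q-function otherwise. Both statements hold with high probability, from any initial weights in the unit ball, under sufficiently small step sizes of order $1/k$. Hence, for a single fixed MDP, no algorithm can decide whether training succeeds at a given rational discount. The features represent the Q-function of every policy exactly, and skipping the delusional backups restores almost sure convergence at every discount.

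## 1 Introduction

Q-learning with linear function approximation has been known to diverge for three decades [3]. Much of its theory consists of sufficient conditions for convergence [15] or boundedness [13, 16], and of modifications that enforce stability [9]. Counterexamples exhibit oscillation and convergence to the worst policy [10, 20]. For the evaluation of a fixed policy, an eigenvalue test decides the stability of the mean update. No comparable test is known for Q-learning.

Lu, Schuurmans and Boutilier [14] traced several of these failures to *delusional bias*: a backup may rely on action choices that the greedy policy class cannot realize jointly. Their diagnosis has led to practical algorithms [19]. They also described a *discounting paradox*, in which training with the wrong discount, larger or smaller, yields a better policy. This differs from the statistical benefit of a short horizon [1, 12], and they left its systematic study open. It is natural to ask how much delusion can do, and whether one can work out from the MDP which discounts are safe.

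Our first contribution answers both questions for linear approximators. Within $[1-\varepsilon/5,1]$, the discounts at which $\varepsilon$-greedy Q-learning diverges can form any effectively open set (Theorem 1). The result concerns the sampled algorithm, with small decreasing step sizes and initial weights in the unit ball. It implies that convergence is undecidable even when the MDP is fully known. To our knowledge, this is the first undecidability result for Q-learning.

Our second contribution identifies the mechanism. One pair of conflicting action choices adds one rectified linear unit to the mean update, so a collection of conflicts forms a recurrent network. Our MDPs have no approximation error, and the pathology disappears when the conflicting backups are skipped.

Finally, we show that the width of the discount interval is optimal up to a constant factor, because the weights cannot diverge when $\gamma<\sqrt{1-\varepsilon}$.

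The construction draws on earlier work in analog computation. Recurrent networks can simulate Turing machines [18], and their stability is undecidable [6]. Clocked and robust simulations by differential equations appear in [7, 11]. Computation has been embedded in online gradient descent [8] and in game dynamics [2], and a real parameter serves as program input in [4]. We use the standard comparison of stochastic approximation with an ODE [5]. The new work lies in realizing the network through delusional backups, making it read the discount, and keeping an infinite computation correct under sampling noise.

## 2 Preliminaries

We consider finite episodic MDPs with two actions $a_1,a_2$, deterministic rewards and episodes of bounded length. All probabilities, rewards and features are rational. The approximator is $Q_\theta(s,a)=\phi(s,a)\cdot\theta$. We specify the features of a state as the pair $(\phi(s,a_1),\phi(s,a_2))$. The greedy policy $\pi_\theta$ breaks ties in favour of $a_1$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$.

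Fix a rational $\varepsilon\in(0,1/2]$. *Q-learning* takes the greedy action with probability $1-\varepsilon$ and the other action with probability $\varepsilon$. After each transition $(s,a,r,s')$ it performs

$$\theta\leftarrow\theta+\alpha\Big(r+\gamma\max_{a'}Q_\theta(s',a')-Q_\theta(s,a)\Big)\phi(s,a),\tag{1}$$

where the maximum is zero at termination. Episode $k=0,1,\dots$ starts with weights $\theta_k$ and uses the step size

$$\alpha_k=(k+k_0)^{-\omega},$$

where $\omega\in(6/7,1]$ is fixed and $k_0\ge1$.

Following [14], let $[s\mapsto a]=\{\theta:\pi_\theta(s)=a\}$. A nonterminal backup is *delusional* if

$$[s\mapsto a]\cap[s'\mapsto\pi_\theta(s')]=\emptyset .$$

This is the pairwise consistency test of [14, Sec. 5]. *Filtered Q-learning* skips delusional backups and is otherwise identical to Q-learning.

A set $U\subseteq\mathbb R$ is *effectively open* if it is the union of a computably enumerable list of open intervals with rational endpoints.

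## 3 Delusion and the training discount

Throughout, $I=[1-\varepsilon/5,1]$.

### 3.1 Two concrete mechanisms

**A one-sided instability:** The following *chain* is a variant of the example in [14, App. A.2]. It has $L=\lceil25/\varepsilon\rceil+1$ states, zero rewards and a single weight $o$. Every state has features $(2,1)$. Both actions advance along the chain, and the last state terminates. Each update multiplies $o$ by a factor $1+\alpha c$.

Suppose $o\ge0$. Before the last state, the greedy action has $c=-4(1-\gamma)$. The exploratory action has $c=2\gamma-1$, and its backup is delusional. For $\gamma\in I$ the mean of $c$ is

$$\varepsilon-(4-2\varepsilon)(1-\gamma)\ge\varepsilon/5 .$$

If instead $o<0$, these coefficients are $\gamma-1$ and $2\gamma-4$, both nonpositive. At the last state $c\in\{-4,-1\}$. The coefficients of one pass therefore have expected sum at least $1$ when $o\ge0$, and at most $-1$ when $o<0$.

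**A conflict computes a rectifier:** Given vectors $\chi,\psi$, the *conflict gadget* has four start states $s_{\sigma\sigma'}$, indexed by two signs, with features $(\sigma\chi+\sigma'\psi,\ \sigma\chi)$. A fifth state $s'$ has features $(\psi,0)$. Action $a_2$ at $s_{++}$ leads to $s'$, and every other action terminates.

Choosing $a_2$ at $s_{++}$ greedily requires $\psi\cdot\theta<0$, whereas choosing $a_1$ at $s'$ requires $\psi\cdot\theta\ge0$. Every nonzero value backed up from $s'$ is thus delusional.

Let the rewards be $\phi(s,a)\cdot\theta^*$, where $\psi\cdot\theta^*=0$, and put $e=\theta-\theta^*$. The expected change of $e$ in one episode, summed over the four start states, is

$$\alpha\Big[\gamma\varepsilon\,\chi\,(\psi\cdot e)_+-\big(4\chi\chi^\top+(2+\varepsilon-\varepsilon^2)\psi\psi^\top\big)e\Big]+O(\alpha^2|e|).\tag{2}$$

Appendix A.1 gives the calculation. The first term is a rectified unit with input weights $\psi$ and output weights $\chi$. The second is a linear decay that does not depend on $\gamma$.

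### 3.2 The main theorem and its consequences

**Theorem 1.** *For every effectively open $U$ there are an MDP with episodes of length at most $\lceil25/\varepsilon\rceil+1$, linear features, and a vector $\theta^*$ with the following properties.*

*(a) (No approximation error) $Q^\pi=Q_{\theta^*}$ for every policy $\pi$ and every $\gamma\in[0,1]$.*

*(b) (Prescribed failure set) For every $\delta>0$ there is a $K$ such that, whenever $k_0\ge K$, $|\theta_0|\le1$ and $\gamma\in I$, Q-learning behaves as follows with probability at least $1-\delta$.*

- *If $\gamma\notin U$, then $\theta_k\to\theta^*$ and the greedy policy is eventually optimal.*
- *If $\gamma\in U$, then $|\theta_k|\to\infty$ and the greedy policy eventually has the lowest value of any policy, which is strictly suboptimal.*

*(c) (Removal of delusion) Filtered Q-learning converges to $\theta^*$ almost surely, for every $\gamma\in[0,1]$, every $\theta_0$ and every $k_0$.*

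By (a), the function being learned does not depend on $\gamma$. The discount affects only the learning dynamics.

For the consequences below, fix $\theta_0=0$, $\delta=0.01$ and one integer $k_0\ge K$. We say that training *succeeds* or *fails* at $\gamma$ according to which outcome in (b) has probability at least $0.99$.

**Undecidability:** Take a computable sequence of disjoint rational open intervals in $I$. Put the $n$th interval in $U$ if the $n$th Turing machine halts. On the resulting MDP, an algorithm that decided success at rational discounts would solve the halting problem.

**An uncomputable threshold:** Let $c\in I$ be an uncomputable limit of a computable decreasing sequence of rationals, and take $U=(c,2)$. Then training succeeds at $\gamma\in I$ exactly when $\gamma\le c$.

**Good discounts that cannot be specified:** We use the classical small cover of the computable reals. Fix a small rational $\eta>0$ and ask the $n$th program for a rational approximation to precision $\eta2^{-n}$. If it answers, list the interval of radius $2\eta2^{-n}$ around the answer. Training then succeeds on 99% of $I$ by measure, yet fails at every computable discount in $I$.

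**Arbitrary performance curves:** Let $f:\mathbb R\to[0,1]$ be computable and let $M\ge1$ be an integer. Combine $M$ copies of the construction, on disjoint states and features, for the sets $U_i=\{f<i/M\}$, $1\le i\le M$. Normalize values so that the worst policy has value $0$ and the best has value $1$. For each $\gamma\in I$, with high probability, the value of the greedy policy eventually equals $\lfloor Mf(\gamma)\rfloor/M$ (Appendix A.4).

## 4 The construction

Conflict gadgets will run a program that searches for evidence that $\gamma\in U$. The program is stored in ratios of the weight errors, so it continues to run while those errors tend to zero. If there is no evidence, the weight $o$ of the chain is held on its stable side. Otherwise it is eventually pushed to the unstable side.

### 4.1 A program that reads the discount

We use a counter machine with labels $\ell$, registers $c_1,\dots,c_n$ and finitely many rules. Rule $i$ is enabled when the label is $\ell_i$ and a specified register is zero (or, depending on the rule, nonzero). It adds $\Delta_{ij}$ to each register $c_j$ and jumps to $\ell_i'$. Exactly one rule is enabled at each step.

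The registers start at zero. The first $n-1$ hold integers and have increments in $\{0,\pm1\}$. The last is real, has increments in $\{0,\pm1,\pm\gamma\}$, and is never tested. One rule, READ, changes no register.

Consider the integer pairs $(p,q)$, with $p\ge0$ and $q\ge1$, for which $[(p-1)/q,(p+1)/q]$ lies in one of the intervals listed for $U$. These pairs are computably enumerable, so a counter machine can generate them while running forever [17]. For each pair, our machine sets $c_n=q\gamma-p$ by repeated addition, executes READ, and undoes the additions. For $\gamma>0$ it has two properties.

- **(P1)** If $\gamma\notin U$, then $|c_n|>1$ at every READ.
- **(P2)** If $\gamma\in U$, then $|c_n|\le1/4$ at infinitely many READs.

Property (P1) is immediate. For (P2), Dirichlet's approximation theorem gives pairs with $|q\gamma-p|\le1/4$ and arbitrarily large $q$. Once $q$ is large, every such pair is generated.

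### 4.2 A rectifier network that runs the program

The state $x$ of the network consists of a clock $(g,h)$, label bits $b_\ell$, rule bits $v_i$, registers $c_j$, zero flags $f_j$ and an evidence counter $z$. Let $\operatorname{sat}$ denote clipping to $[-1,1]$, and define

$$Z(c)=\min\{1,(2-4|c|)_+\},\qquad S(a;E)=(E+a)_+-E_+,\qquad P(a;E)=S(a;E)-S(a;E-1).$$

The *gate* $S(a;E)$ always lies between $0$ and $a$. For $|a|\le2$, it equals $0$ when $E\le-2$ and equals $a$ when $E\ge2$. For $|a|\le1$, the *pulse* $P(a;\cdot)$ vanishes outside $[-2,2]$ and has integral exactly $a$.

Put $(T_1,T_2,T_3,T_4)=(h,g,-h,-g)$. For a list $B$ of at most two bits, let

$$E_m(B)=T_m-75-100\sum_{\beta\in B}(1-\beta).$$

If rule $i$ tests register $j$, let $f^{[i]}$ be $f_j$ for a zero test and $1-f_j$ for a nonzero test. Let $\Delta_{ij}(w)$ be $\Delta_{ij}$ with $\gamma$ replaced by a variable $w$. The vector field $\dot x=F(x,w)$ is

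$$\begin{aligned}
\dot g&=\operatorname{sat}(h),\qquad \dot h=-\operatorname{sat}(g),\\
\dot v_i&=S\big(1-v_i;E_1(b_{\ell_i},f^{[i]})\big)+S\big(-v_i;E_4(\emptyset)\big),\\
\dot b_\ell&=S\big(-b_\ell;E_2(\emptyset)\big)+\sum_{i:\ \ell_i'=\ell}S\big(1-b_\ell;E_3(v_i)\big),\\
\dot c_j&=\tfrac12\sum_iP\big(\Delta_{ij}(w);E_2(v_i)\big),\\
\dot f_j&=Z(c_j)-f_j,\qquad \dot z=(f_n+v_{\rm READ}-3/2)_+ .
\end{aligned}$$

Each coordinate of $F$ is a finite sum of terms $c\,A(w,x)_+$, with $c$ rational and $A$ a rational affine function. In particular, $F$ is globally Lipschitz.

The *code* of a machine configuration has $(g,h)=(-50,50)$, the indicator of the current label in $b$, $v=0$, the register contents in $c$, and $f_j=Z(c_j)$. Let $x^0$ be the code of the initial configuration, with $z=0$. We measure a continuous perturbation $N$ by

$$\|N\|_*=|N(0)|+\sum_{j\ge0}\ \sup_{j\le t\le j+1}|N(t)-N(j)|.$$

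**Lemma 2.** *There are $\eta_0,C_0>0$ with the following property. Let $\gamma\in[1/2,1]$ and*

$$x(t)=x^0+\gamma\int_0^tF(x(s),\gamma)\,ds+N(t),\qquad\|N\|_*\le\eta_0 .$$

*Then $|x(t)|\le C_0(1+t)$. If $\gamma\notin U$, then $z(t)\le1/2$ for all $t$. If $\gamma\in U$, then $z(t)\to\infty$.*

The clock crosses each pulse at constant speed. A small error in a rule bit therefore shifts the pulse in time without changing its area, so such errors do not accumulate in the registers. The proof is in Appendix A.2.

### 4.3 From the network to an MDP

The weights consist of a *machine block* and two further coordinates, $o$ and $o'$. From now on, $e$ denotes the machine block of $\theta-\theta^*$. When its first coordinate $u$ is positive, we write

$$e=(u,\ u\zeta,\ uw,\ ux).$$

Let $\mathbf 1_i$ be the basis vector of coordinate $i$, and let $e^0=(1,1,0,x^0)$. For a large integer $\Lambda$, let $\theta^*$ have machine block $-\Lambda e^0$, with $o=0$ and $o'=1$. Zero initial weights then give $e=\Lambda e^0$.

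For an affine function $A$, define the vector $\psi_A$ by

$$\psi_A\cdot e=u\,[A(w,x)-\zeta A(0,x^0)].$$

The correction involving $\zeta$ ensures that $\psi_A\cdot\theta^*=0$. It will decay quickly, at a large integer rate $\Gamma$.

All rewards are $r(s,a)=\phi(s,a)\cdot\theta^*$. Each start state has a mass, and is drawn with probability proportional to it. The total mass is $W$. Actions terminate unless stated otherwise. The MDP has five components.

1. **Network.** For each term $cA_+$ in coordinate $i$ of $F$, include a conflict gadget with $\chi=(c/\varepsilon)\mathbf 1_i$ and $\psi=\psi_A$. Include one more with $\chi=(\Gamma/\varepsilon)\mathbf 1_w$ and $A\equiv1$. Each start state has mass $1$.
2. **Link.** A start state with features $(\mathbf 1_o,\mathbf 1_o)$ leads, under both actions, to a state with features $(\psi_{-1},\psi_{z-2})$. A separate *mirror* start state has features $(-\psi_{z-2},-\psi_{-1})$. Both start states have mass $1$.
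3. **Decay.** Start states with features $(y,y)$, for vectors $y$ and masses specified below.
4. **Chain.** The chain of Section 3.1 on coordinate $o$, with mass $\lambda+3$, where $\lambda$ is specified below.
5. **Decision.** A start state of mass $1$ with features $(\mathbf 1_{o'},\mathbf 1_o)$, and hence rewards $(1,0)$.

The second state of the link and the mirror state have the same greedy action. Together they contribute $-(\psi_{-1}\psi_{-1}^\top+\psi_{z-2}\psi_{z-2}^\top)e$ to the mean update. Let $-B_0e$ be the sum of this term and the decay terms in (2).

For a large integer $\lambda$, the symmetric matrix

$$\lambda\,\mathrm{Id}+\Gamma(\mathbf 1_\zeta\mathbf 1_\zeta^\top+\mathbf 1_w\mathbf 1_w^\top)-B_0$$

is strictly diagonally dominant with positive diagonal. It is therefore a nonnegative rational combination of matrices $yy^\top$ with $y\in\{\mathbf 1_i,\mathbf 1_i\pm\mathbf 1_j\}$, in which every $\mathbf 1_i$ has a positive coefficient. These vectors and coefficients define component 3.

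The machine block evolves without reference to $o$ and $o'$. When $u>0$, its expected change in one episode is

$$\frac{\alpha}{W}\Big[-\lambda e+u\big(0,\ -\Gamma\zeta,\ \Gamma(\gamma(1-\zeta)_+-w),\ \gamma F^\zeta(x,w)\big)\Big]+O(\alpha^2|e|),\tag{3}$$

where $F^\zeta$ is obtained from $F$ by replacing each $A$ with $A-\zeta A(0,x^0)$.

The common decay $\lambda$ cancels from the ratios. The vector $X=(\log(u/\Lambda),\zeta,w,x)$ starts near $X^0=(0,1,0,x^0)$ and has the mean field

$$G(X)=\big(-\lambda,\ -\Gamma\zeta,\ \Gamma(\gamma(1-\zeta)_+-w),\ \gamma F^\zeta(x,w)\big).$$

Under this field $\zeta\to0$ and $w\to\gamma$, and $x$ runs the program.

Put $t_k=W^{-1}\sum_{i<k}\alpha_i$. Let $X(t)$ linearly interpolate the values $X_k$ at the times $t_k$.

**Lemma 3.** *Fix $\Gamma$ sufficiently large, depending only on $F$. For every sufficiently small $\eta>0$ and all sufficiently large $\Lambda$, the following event has probability tending to $1$ as $k_0\to\infty$, uniformly over $\gamma\in I$ and $|\theta_0|\le1$: $u_k>0$ for all $k$, and*

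$$X(t)=X^0+\int_0^tG(X(s))\,ds+N(t)\quad\text{with}\quad\|N\|_*\le\eta.\tag{4}$$

*Moreover, every solution of (4) satisfies $|X(t)|=O(1+t)$ and the conclusions of Lemma 2.*

Appendix A.3 proves Lemma 3. Appendix A.4 analyzes the weight $o$ and completes the proof of Theorem 1.

## 5 The range of unsafe discounts

Theorem 1 concerns discounts within $\varepsilon/5$ of one. Some restriction of this order is necessary.

**Proposition 4.** *For any MDP and features as in Section 2, if $\gamma<\sqrt{1-\varepsilon}$ then $\sup_k\mathbb E|\theta_k|^2<\infty$. In particular, $|\theta_k|\to\infty$ has probability zero.*

The proof, in Appendix A.5, is a drift argument of the kind used in [13, 15, 16]. Since $1-\varepsilon<\sqrt{1-\varepsilon}$, the interval $I$ in Theorem 1 cannot be replaced by $[1-\varepsilon,1]$.

## 6 Conclusion

Delusional backups can make linear Q-learning execute an arbitrary program with the training discount as its input. As a result, no computable criterion characterizes when runs from the unit ball converge, even if the MDP is known and every Q-function is representable. On the same MDPs, a pairwise consistency test removes the difficulty.

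The result is a worst-case statement about engineered MDPs. It uses linear features, deterministic rewards and small decreasing step sizes, and it says nothing about how often such behaviour occurs in applications. We have not shown that convergence from *all* initial weights is undecidable. That question remains open, as does the decidability of convergence for filtered Q-learning on general MDPs.

## A Appendix: proofs

### A.1 The mean update of a conflict gadget

Let $d=\psi\cdot e=\psi\cdot\theta$. Let $p_{\sigma'}$ be the probability of taking $a_1$ at $s_{\sigma\sigma'}$, which does not depend on $\sigma$. If $d\ne0$, then $\{p_+,p_-\}=\{\varepsilon,1-\varepsilon\}$.

Omitting the bootstrapped value and the factor $\alpha$, the first updates sum in expectation to

$$-\sum_{\sigma,\sigma'}\Big[p_{\sigma'}(\sigma\chi+\sigma'\psi)(\sigma\chi+\sigma'\psi)^\top+(1-p_{\sigma'})\chi\chi^\top\Big]e=-4\chi\chi^\top e-2d\,\psi,$$

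because the cross terms cancel in the sum over $\sigma$. The bootstrapped value contributes $(1-p_+)\gamma d_+\chi=\varepsilon\gamma d_+\chi$.

The state $s'$ is reached from $s_{++}$ with probability $1-p_+$. With unchanged weights, its expected update is $-p_+d\,\psi$, so it contributes $-\varepsilon(1-\varepsilon)d\,\psi$. The product $p_+d$ is a Lipschitz function of $d$, and the first update changes $d$ by $O(\alpha|e|)$. This proves (2). □

### A.2 Proof of Lemma 2

Call $x$ *ready* for a configuration if $f_n$ is within $0.1$ of its code and every other coordinate except $z$ is within $0.01$ of its code. We first follow the unperturbed equation $\dot x=F(x,\gamma)$ from a ready state.

**The clock.** Let $D=|g|+|h|$ at the start, so that $|D-100|\le0.02$. For the next $D$ time units, $g$ increases at unit speed and $|g|\le50.01$. Meanwhile $h$ rises at unit speed to $D-1$, stays in $[D-1,D]$ for two time units, and then falls at unit speed. The net effect is the rotation $(g,h)\mapsto(h,-g)$, under which the clock equations are invariant.

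A *cycle* therefore consists of four phases of length $D$ and returns the clock exactly to its starting point. In phase $m$, the form $T_m$ behaves as $h$ did in phase 1, and the other three forms are at most $50.01$.

Bits move only toward $0$ or $1$, and flags move only toward $[0,1]$. Hence all bits and all tested flags remain in $[-0.01,1.01]$. This gives three facts.

- Outside phase $m$, we have $E_m(B)\le-2$.
- If some member of $B$ is at most $0.01$, then $E_m(B)\le-2$ in phase $m$ as well.
- If all members of $B$ are at least $0.99$ during phase $m$, then $E_m(B)\ge2$ whenever $T_m\ge79$. This lasts at least $41$ time units.

**The phases.** Let $i$ be the enabled rule.

In phase 1, the label bits and registers are constant, and the tested flags move toward their codes. The bit $v_i$ moves to within $0.001$ of $1$. The other rule bits are unchanged.

In phase 2, the rule bits are constant and every label bit moves to within $0.001$ of $0$. Only the pulses of rule $i$ are active. Their argument $E_2(v_i)$ crosses $[-2,2]$ twice, each time at unit speed. Each register $c_j$ therefore changes by exactly $\Delta_{ij}$.

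In phase 3, the bit $b_{\ell_i'}$ moves to within $0.001$ of $1$. In phase 4, every rule bit moves to within $0.001$ of $0$. The registers are constant during these two phases, so each flag ends within $0.001$ of $Z(c_j)$.

**The evidence counter.** If $i$ is not READ, then $f_n+v_{\rm READ}\le1.11$ throughout the cycle, and $z$ is constant.

If $i$ is READ, the registers are constant throughout. As $Z$ is 4-Lipschitz, $f_n$ stays within $0.1$ of its code. If that code is $0$, then $z$ is constant. If it is $1$, then $\dot z\ge0.3$ in phases 2 and 3, so $z$ increases by more than $1$. In all cases $0\le\dot z\le1$.

**Perturbations.** Now restore the time factor $\gamma$ and the perturbation $N$. Divide time into successive cycles of duration $4D/\gamma\le801$, where $D$ is read from the perturbed path at the start of each cycle. Within each cycle, compare the path with the unperturbed solution started from the same point.

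By Gronwall's inequality, their distance is at most a constant times the oscillation of $N$ over the cycle. Each unit interval meets at most two cycles. The initial error and all these distances thus sum to at most $C\|N\|_*$. Choose $\eta_0$ with $C\eta_0\le0.005$.

At the end of every cycle, the clock and registers have accumulated an error of at most $0.005$. The bits and tested flags have error at most $0.006$, and $f_n$ has error at most $0.026$. By induction, every cycle starts ready for the correct configuration.

The accumulated perturbation of $z$ is also at most $0.005$. The claims about $z$ now follow from (P1) and (P2). Each coordinate changes by a bounded amount per cycle, which gives the linear bound. □

### A.3 Proof of Lemma 3

**Solutions of (4).** Let $N_j$ be the $j$th supremum in $\|N\|_*$, and take $\Gamma\ge4$. Consider a scalar equation with decay rate $\Gamma$, perturbed by one coordinate of $N$. Integration by parts shows that the interval $[j,j+1]$ contributes at most $2N_j\exp(-\Gamma(t-j-1)_+)$ to the solution at time $t\ge j$. Hence

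$$|\zeta(t)-\exp(-\Gamma t)|\le2\eta,\qquad\int_0^\infty|\zeta|\,dt\le1/\Gamma+4\eta .\tag{5}$$

Since $|(1-\zeta)_+-1|\le|\zeta|$, the same argument shows that $w$ is bounded and that

$$\int_0^\infty|w-\gamma|\,dt\le1/\Gamma+4\eta+\int_0^\infty|\zeta|\,dt .$$

For a constant $C_F$ depending only on $F$,

$$|F^\zeta(x,w)-F(x,\gamma)|\le C_F(|\zeta|+|w-\gamma|).$$

Thus $x$ satisfies the equation of Lemma 2 with a perturbation of size at most $\eta+C_F(3/\Gamma+12\eta)$. This is at most $\eta_0$ when $\Gamma\ge6C_F/\eta_0$ and $\eta$ is small. Lemma 2 then applies.

We also have $|\log(u/\Lambda)+\lambda t|\le\eta$. Altogether $|X(t)|\le C_1(1+t)$, where $C_1$ does not depend on $\eta$, $\Lambda$ or $\gamma$.

**The sampled process.** One episode changes $e$ by $O(\alpha_k|e|)$. If $\alpha_k(1+|X_k|)$ is sufficiently small, then $u$ stays positive. Expanding the logarithm and the ratios, and using (3), gives

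$$X_{k+1}=X_k+\frac{\alpha_k}{W}\big(G(X_k)+\xi_k+\xi_k'\big).$$

Here $\xi_k$ has conditional mean zero, and

$$|\xi_k|\le C(1+|X_k|)^2,\qquad|\xi_k'|\le C\alpha_k(1+|X_k|)^3 .$$

Since $\omega>6/7$, there is a $\nu>6$ such that $\alpha_k\le C(1+t_{k+1})^{-\nu}$, uniformly in $k_0$. Also $\alpha_k\le k_0^{-\omega}$.

Stop the process at the first $k$ with $|X_k|>C_1(1+t_k)$, and continue $X(t)$ from there along the ODE $\dot X=G(X)$. For large $k_0$, the expansion above is valid at every step before stopping. Define $N$ by the equation in (4).

Let $\bar\alpha_j$ be the largest step size whose time interval meets $[j,j+1]$. Apply Doob's inequality to the martingale term, and bound the remainder and the interpolation error directly. This gives

$$\mathbb E N_j\le C\big[(1+j)^2\bar\alpha_j^{1/2}+(1+j)^3\bar\alpha_j\big],\qquad\bar\alpha_j\le\min\{k_0^{-\omega},\,C(1+j)^{-\nu}\}.$$

As $\nu>6$, dominated convergence shows that $\sum_j\mathbb EN_j\to0$ when $k_0\to\infty$. Also $|N(0)|=O(1/\Lambda)$, which is at most $\eta/2$ for large $\Lambda$.

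By Markov's inequality, $\|N\|_*\le\eta$ with probability tending to one. On that event the first part of the proof gives $|X(t)|\le C_1(1+t)$ for all $t$, so the process is never stopped. All the estimates are uniform in $\gamma$ and $\theta_0$. □

### A.4 Proof of Theorem 1

**Part (a).** At every state other than a start state, both features are orthogonal to $\theta^*$, so both rewards vanish. Hence $Q^\pi(s,a)=r(s,a)=\phi(s,a)\cdot\theta^*$ for all $\pi$ and $\gamma$.

The two rewards differ only at the decision state. A policy is therefore optimal if it takes $a_1$ there, and has the lowest possible value otherwise.

**Part (b).** The constants are chosen in the order $\Gamma,\lambda,\eta,\Lambda,k_0$. Only $k_0$ depends on $\delta$. Note that $\Lambda$ affects the rewards but not the features or masses.

The weight $o'$ changes only through $o'\leftarrow o'+\alpha_k(1-o')$. This update has conditional probability at least $\varepsilon/W$ in each episode, so $o'_k\to1$ almost surely.

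Let $J_k$ indicate that episode $k$ starts at the first state of the link. Then

$$o_{k+1}=\rho_ko_k+\gamma\alpha_kJ_km_k,\qquad m_k=\max(\psi_{-1}\cdot e_k,\ \psi_{z-2}\cdot e_k),$$

where $\rho_k=1+O(\alpha_k)$ is positive for large $k_0$. With $R_{j,k}=\prod_{j\le i<k}\rho_i$, we obtain

$$\frac{o_k}{R_{j,k}}=o_j+\gamma\sum_{j\le i<k}\frac{\alpha_iJ_im_i}{R_{j,i+1}}.\tag{6}$$

The chain has mass $\lambda+3$. The link and the decision state each have mass $1$ and contribute a coefficient in $[-1,0]$. By Section 3.1, up to an error $O(\alpha_k^2)$, the conditional mean of $\log\rho_k$ is at least $(\lambda+1)\alpha_k/W$ if $o_k\ge0$, and at most $-(\lambda+3)\alpha_k/W$ if $o_k<0$.

The centered series converges almost surely, because $\sum\alpha_k^2<\infty$. So there is a finite random $C_*$ such that

$$\begin{aligned}
R_{j,k}&\ge C_*^{-1}\exp\big((\lambda+1)(t_k-t_j)\big)&&\text{if }o_i\ge0\text{ for all }j\le i<k,\\
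R_{j,k}&\le C_*\exp\big(-(\lambda+3)(t_k-t_j)\big)&&\text{if }o_i<0\text{ for all }j\le i<k.
\end{aligned}\tag{7}$$

Similarly, $\sum\alpha_kJ_k=\infty$ almost surely.

We now work on the event of Lemma 3, with $\eta\le1/20$. There $u_k$ is within a factor of two of $\Lambda\exp(-\lambda t_k)$, and the ratios grow at most linearly. Hence $e_k\to0$. Moreover,

$$m_k=u_k\max\{-(1-\zeta_k),\ z_k-2(1-\zeta_k)\}.\tag{8}$$

*Case $\gamma\in U$.* Here $z_k\to\infty$, so $m_k\ge u_k$ from some index $j$ onward. Suppose that $o_k<0$ for all $k\ge j$. Then (7) gives $m_i/R_{j,i+1}\to\infty$, so the right side of (6) tends to $+\infty$. This is a contradiction.

Thus $o$ is nonnegative at some time from $j$ onward, and it remains so. It becomes positive at the next visit to the link. By (6) and (7), $o_k\to\infty$. The greedy policy eventually takes $a_2$ at the decision state.

*Case $\gamma\notin U$.* Here $z\le1/2$ at all times. For $t\ge1/2$, (5) gives $|\zeta|\le1/4$, so (8) yields

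$$-2u_k\le m_k\le-u_k/2\qquad\text{whenever }t_k\ge1/2.\tag{9}$$

To control the earlier inputs, let $\bar X$ solve (4) with $N=0$. Its coordinates $\bar\zeta$ and $\bar w$ lie in $[0,1]$. Hence $\bar z(t)\le C_2t$ on $[0,1]$, for a constant $C_2$ depending only on $F$. We require $\Gamma\ge2C_2$. Then on $[0,1]$,

$$\bar z(t)\le\min(C_2t,1/2)\le1-\exp(-\Gamma t)=1-\bar\zeta(t).$$

So the maximum in (8) is nonpositive along $\bar X$. By Gronwall's inequality, $m_k\le C\eta u_k$ for $t_k\le1$.

Let $k^*$ be the first index with $t_{k^*}\ge1$. For $k\le k^*$, the products $R_{0,k}$ lie between two positive deterministic constants. From (6) and (9),

$$\frac{o_{k^*}}{R_{0,k^*}}\le1+C_3\eta\Lambda-c_3\Lambda\sum_{1/2\le t_k<1}\alpha_kJ_k,$$

where $C_3,c_3>0$ do not depend on $\eta$, $\Lambda$, $k_0$ or $\gamma$.

As $k_0\to\infty$, the mean of the last sum tends to $1/2$ and its variance tends to zero. It therefore exceeds $1/4$ with probability tending to one. Choose $\eta\le c_3/(8C_3)$ and $\Lambda>8/c_3$. Then $o_{k^*}<0$.

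By (9), $o$ remains negative forever. Equations (6), (7) and (9) give

$$|o_k|\le C_*\exp\big(-(\lambda+3)(t_k-t_{k^*})\big)|o_{k^*}|+2C_*\sum_{k^*\le i<k}\alpha_iu_i\exp\big(-(\lambda+3)(t_k-t_{i+1})\big).$$

This tends to zero because $u_i\to0$. Thus $\theta_k\to\theta^*$, and the greedy policy eventually takes $a_1$ at the decision state.

**Part (c).** Under filtering, every update of the machine block has the form $e\leftarrow e-\alpha\phi\phi^\top e$. Once the steps are small, no such update increases $|e|$. The decay states include every basis vector of the block, so for large $k$,

$$\mathbb E\big[|e_{k+1}|^2\mid\theta_k\big]\le(1-c\alpha_k)|e_k|^2$$

with $c>0$. Hence $e_k\to0$ and $m_k\to0$ almost surely.

In the chain, a nonterminal backup is retained only when its action equals the greedy action. It then multiplies $o$ by $1-\alpha(1-\gamma)\phi^2$. Terminal updates do not increase $|o|$ either, once the steps are small.

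Let $J_k'$ indicate that episode $k$ starts at the first state of the link and takes $a_1$. This is the only action there whose backup is retained. For large $k$,

$$|o_{k+1}|\le(1-\alpha_kJ_k')|o_k|+\alpha_kJ_k'|m_k|.$$

Since $\sum\alpha_kJ_k'=\infty$ almost surely, $o_k\to0$. Finally, $o_k'\to1$ as in part (b). □

**Several copies.** Adding components on disjoint states and features changes the proof only through the value of $W$, which is fixed before $\eta$ and $\Lambda$. The theorem therefore applies to $M$ copies at once, by a union bound. All the decision states have equal mass, so the normalized value is eventually $|\{i:\gamma\notin U_i\}|/M$. This proves the last consequence in Section 3.2.

### A.5 Proof of Proposition 4

The weights move only within the span of the features of reachable state-action pairs. The orthogonal component has no effect on the run, so we may assume that it is zero.

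Condition on $\theta_k$. Let $q_t$ be the current Q-value of the action taken at step $t$ of episode $k$. Let $m_t$ be the largest Q-value at that state, with $m_t=0$ after termination. The value bootstrapped at step $t$ differs from $m_{t+1}$ by $O(\alpha_k(1+|\theta_k|))$. Hence

$$|\theta_{k+1}|^2-|\theta_k|^2=2\alpha_k\sum_tq_t(r_t+\gamma m_{t+1}-q_t)+O\big(\alpha_k^2(1+|\theta_k|^2)\big).$$

Put $\Sigma=\mathbb E\sum_tq_t^2$. The greedy action has probability $1-\varepsilon$, so $\Sigma\ge(1-\varepsilon)\,\mathbb E\sum_tm_t^2$. By the Cauchy–Schwarz inequality, the sum in the display has expectation at most

$$C\sqrt\Sigma-\Big(1-\frac{\gamma}{\sqrt{1-\varepsilon}}\Big)\Sigma\ \le\ C'-c\,\Sigma$$

for some $c>0$.

Every reachable pair is visited with probability bounded below, whatever the weights. Thus $\Sigma\ge c'|\theta_k|^2-O(\alpha_k^2(1+|\theta_k|^2))$ for some $c'>0$. For large $k$ it follows that

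$$\mathbb E|\theta_{k+1}|^2\le(1-c''\alpha_k)\,\mathbb E|\theta_k|^2+C''\alpha_k$$

with $c''>0$, so the second moments are bounded. Fatou's lemma gives the final claim. □
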